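# On the optimal sample size for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many sample paths are needed to find an ε-optimal policy for a $T$-stage stochastic program with stagewise independent data, bounded feasible sets and relatively complete recourse. Let $n$ be the number of decision variables along a path, and let σ be a light-tail measure of the variability accumulated over all stages. For convex programs, $(1+o(1))n\sigma^2/\varepsilon^2$ paths give an expected optimality gap of at most ε, as $\varepsilon/\sigma\to0$ with $n$ fixed. In the worst case every method needs a tenth of this number. If only the subproblems of dynamic programming are convex, the optimal order is $n\sigma^2(\log T)/\varepsilon^2$, for stages of equal dimension, fixed confidence and $\varepsilon\le\sigma/T$. Neither estimate involves a Lipschitz constant or a diameter. For mixed-binary linear programs with $n=O(T)$ and costs in $\{0,1\}$, every method needs $2^{T-O(\log T)}$ paths in the worst case. All estimates count observations, not arithmetic operations.

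*Keywords:* Stochastic programming; Monte Carlo sampling; Sample average method; Minimax bounds; Complexity

## 1. Introduction

Suppose that $\mathbb E[F(x,\xi)]$ is to be minimized over a set $\mathscr X\subset\mathbb R^n$ on the basis of $N$ independent observations of ξ. The sample average approximation (SAA) method finds an ε-optimal solution with probability $1-\alpha$ once

$$N\ge \frac{C\sigma^2}{\varepsilon^2}\left[n\log\frac{DL}{\varepsilon}+\log\frac1\alpha\right].\tag{1}$$

Here $D$ is the diameter of $\mathscr X$, $L$ is a Lipschitz constant and σ is a sub-Gaussian parameter [17]. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

Shapiro [16] extended (1) to three stages with independent data and observed that the resulting scenario tree grows exponentially with the number of stages. He stressed that this is not a lower bound on complexity. He also gave convex examples where SAA needs $N>n\sigma^2/\varepsilon^{2/\nu}$, with $\nu>1$ arbitrarily close to one.

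With independent stages, the same observations can be attached to every node of the tree. This is one of the two sampling schemes in [16], and it uses far fewer observations than scenarios. A net argument bounds their number in terms of the Lipschitz constants of the cost-to-go functions. These constants may grow rapidly with the number of stages, or be infinite. They cannot simply be omitted for SAA, which can fail with arbitrarily large samples on bounded convex problems in the plane [4].

We therefore ask what the best possible method needs. The following standard construction gives a benchmark. The *gap* $R$ of a policy is its expected cost minus the optimal value.

**Example 1.** At stage $t=1,\dots,T-1$ we choose $x_t\in[-1,1]^{n_t}$, then observe $\xi_{t+1}$ and pay $\sigma\langle \xi_{t+1},x_t\rangle/\sqrt n$, where $n=\sum_t n_t$. The $n$ coordinates of the data are independent normal variables with variance one and means $v_j/\sqrt N$, for unknown signs $v_j$. Writing $x^j$ for the corresponding decisions, we have

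$$R=\frac{\sigma}{\sqrt{nN}}\sum_{j=1}^n\bigl(1+v_j\mathbb E x^j\bigr).$$

Let the signs be independent and uniform, and let the policy be computed from $N$ sample paths. Then $x^j$ depends on $v_j$ only through $N$ observations of one coordinate. Their two possible laws are at total variation distance $1-2\Phi(-1)$, where Φ is the standard normal distribution function. Hence for every method there is a $v$ with

$$\mathbb E R\ge 2\Phi(-1)\,\sigma\sqrt{n/N}>0.317\,\sigma\sqrt{n/N}.\tag{2}$$

We show that the effect of the number of stages, relative to this benchmark, takes three forms. Precise assumptions are given in Section 2.

- For convex programs there is asymptotically no effect. The expected gap is at most $(1+o(1))\sigma\sqrt{n/N}$, uniformly over programs with given $n$ and σ (Theorem 2). The corresponding sample size is the limit, as $\nu\to1$, of the bound in Shapiro's two-stage examples.
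- If only the subproblems of dynamic programming are convex, then for $\varepsilon\le\sigma/T$ the term $n\log(DL/\varepsilon)$ in (1) can be replaced by
$$H:=\sum_{t=1}^{T-1}n_t\log\frac{en}{n_t},$$
and this is optimal up to a universal factor (Theorems 1 and 3). For equal dimensions, $H=n(1+\log(T-1))$.
- For mixed-binary linear programs the effect can be exponential, whatever method is used (Theorem 4).

Reaiche [15] proved multistage lower bounds for SAA itself. Other multistage complexity bounds [9,10,19] depend on Lipschitz constants and diameters, and the entropy-free two-stage bounds of [11] depend on related norm constants. Matching bounds are known for inventory control [14] and for finite Markov decision processes [1]. From [1] we take the idea of accumulating variance along a path.

Our method is a variant of entropy-regularized dynamic programming [6]. Its analysis uses localized reference measures [3] and information bounds [18]. For two stages, the order $n\sigma^2/\varepsilon^2$ already follows by combining these tools with properties of log-concave Gibbs measures [8]. The difficulty with more stages is that the states visited by a policy depend on the observations of all later stages.

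We use two elementary facts. For a random variable $Y$ and $\mu>0$, put $\rho_\mu(Y):=\mu^{-1}\log\mathbb E e^{\mu Y}$. This is convex in $Y$ and nondecreasing in μ. Also, for probability measures $\mathbb P$ and $\mathbb P_0$,

$$\mathbb E Y\le \mu^{-1}\mathrm{KL}(\mathbb P\|\mathbb P_0)+\mu^{-1}\log\mathbb E_0e^{\mu Y}.\tag{3}$$

## 2. Smoothed sample average approximations

Let $\xi_2,\dots,\xi_T$ be random vectors. A *history* is $h_t=(x_1,\xi_2,\dots,x_{t-1},\xi_t)$, with $h_1$ empty. At stage $t<T$ we choose $x_t\in\mathscr X_t(h_t)\subset\mathbb R^{n_t}$, where $n_t\ge1$. Put $n:=n_1+\dots+n_{T-1}$.

The total cost is $F(h_T)$. The decision of stage $T$ involves no uncertainty and has been minimized out. The usual model, with additive costs and constraints $x_t\in\mathscr X_t(x_{t-1},\xi_t)$, is a special case.

The multifunctions $\mathscr X_t$ are measurable, with nonempty compact values inside a common bounded set. The function $F$ is Borel and, for each realization of the data, bounded over the feasible decisions. In particular, the recourse is relatively complete. None of these bounds enters the estimates. Only feasible histories are considered.

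**(A1)** The vectors $\xi_2,\dots,\xi_T$ are independent.

The dynamic programming equations are $Q_T:=F$ and

$$V_t(h_t,x):=\mathbb E\,Q_{t+1}(h_t,x,\xi_{t+1}),\qquad Q_t(h_t):=\inf_{x\in\mathscr X_t(h_t)}V_t(h_t,x).$$

We assume that the expectations are finite. We use one of two convexity conditions.

**(A2)** For every $h_t$, the set $\mathscr X_t(h_t)$ and the function $V_t(h_t,\cdot)$ are convex.

**(A2′)** For every realization of the data, the feasible trajectories $(x_1,\dots,x_{T-1})$ form a convex set, on which $F$ is convex.

Under (A2′), the functions $V_t$ and $Q_t$ are jointly convex in the decisions, so (A2) holds. Under (A2), the infimum defining $Q_t$ is finite. It equals the essential infimum for the uniform distribution on $\mathscr X_t(h_t)$, so $Q_t$ is Borel.

Put $g_t:=V_t-Q_t\ge0$ and $Z_t:=Q_{t+1}-V_t$. Along any history,

$$F=Q_1+\sum_{t<T}(g_t+Z_t).\tag{4}$$

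We write $\mathbb E_\zeta$ for integration over the next data vector ζ, with $(h_t,x_t)$ held fixed.

**(A3)** There are Borel functions $W_t(h_t)\in[0,\sigma^2]$ such that, with $s_t^2:=W_t-\mathbb E_\zeta W_{t+1}$,
$$\mathbb E_\zeta e^{rZ_t}\le e^{r^2s_t^2/2}\qquad\text{for all }(h_t,x_t)\text{ and }|r|\le1/\sigma.$$

Under any policy, it follows that $\mathbb E\sum_ts_t^2\le\sigma^2$ and $R=\mathbb E\sum_tg_t$. Two cases of (A3) are worth noting.

- If $Z_t$ is sub-Gaussian with parameter $\sigma_t$, as in [16], take $W_t=\sum_{j\ge t}\sigma_j^2$. Then $\sigma^2=\sum_t\sigma_t^2$.
- If $0\le F\le B$, take $W_t=2(B^2-Q_t^2)$. Then $s_t^2\ge2\mathbb E_\zeta Z_t^2$, and (A3) holds with $\sigma^2=2B^2$ for every $T$.

A *method* knows $F$, the sets $\mathscr X_t$ and σ, but not the distribution of the data. It receives $N$ independent paths $S=(\xi_t^i)$ and returns a feasible nonanticipative policy, possibly randomized. The gap $R$ of that policy is evaluated on a new path.

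Our method has parameters $\lambda>0$ and $\omega\in(0,1/4]$. Put $\theta_t:=\omega\lambda n_t/n$. Let $dx$ denote the uniform distribution on $\mathscr X_t(h_t)$ within its affine hull. Set $\hat Q_T:=F$ and

$$\hat V_t(h_t,x):=\frac1N\sum_{i=1}^N\hat Q_{t+1}(h_t,x,\xi_{t+1}^i),\qquad
\hat Q_t(h_t):=\frac1\lambda\log\frac{\int e^{-\theta_t\hat V_t(h_t,x)}\,dx}{\int e^{-(\lambda+\theta_t)\hat V_t(h_t,x)}\,dx}.\tag{5}$$

The *smoothed SAA policy* draws $x_t$ from the distribution $p_t$ with density proportional to $e^{-(\lambda+\theta_t)\hat V_t(h_t,\cdot)}$.

Taking a ratio of two integrals in (5) cancels the volume of the nearly optimal set. This is what removes $D$ and $L$.

## 3. Sample size estimates

Assume (A1)–(A3). In all proofs we scale the costs so that $\sigma=1$.

Fix $h_t$ and let $z(\beta):=\int e^{-\beta g_t}dx$. Then

$$z(\beta)\le z(\beta')\le(\beta/\beta')^{n_t}z(\beta),\qquad 0<\beta'<\beta.\tag{6}$$

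To see the second inequality, put $a=\beta'/\beta$ and take $x_0$ with $g_t(x_0)\le\delta$. The map $x\mapsto(1-a)x_0+ax$ sends the feasible set into itself and multiplies volumes by at least $a^{n_t}$. The value of $g_t$ at the image is at most $\delta+ag_t(x)$. Now let $\delta\to0$.

Define

$$k_t:=n_t\log\Bigl(1+\frac{n}{\omega n_t}\Bigr),\qquad \kappa:=\sum_tk_t\ge1,\qquad \eta(\mu):=\frac\kappa\lambda+\frac\mu N.$$

The errors of the recursion are $\Delta_t:=\hat V_t-V_t$ and $U_t:=\hat Q_t-Q_t$. At a fixed history they depend only on the observations of stages $t+1,\dots,T$. For a complete history $h_T$, put

$$Y:=-\sum_{t<T}\frac1N\sum_{i}Z_t(h_t,x_t,\xi^i_{t+1}),$$

$$Y':=\sum_{t<T}\Bigl[\mathbb E_\zeta U_{t+1}(h_t,x_t,\zeta)-\frac1N\sum_iU_{t+1}(h_t,x_t,\xi^i_{t+1})\Bigr].$$

In the next two lemmas the history is fixed and expectations are over $S$. Their proofs are in the Appendix.

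**Lemma 1.** *If $2\lambda\le\mu\le N/4$, then $\rho_\mu(\pm\Delta_t)$ and $\rho_\mu(\pm U_t)$ are at most $8\eta(\mu)$. Moreover, $\mathbb EU_1\le\kappa/\lambda+16\omega\eta(\mu)$.*

**Lemma 2.** *If $\mu\ge2\lambda$, $\gamma\in(0,1]$ and $\gamma N\ge1024\,T\mu\,\eta(T\mu)$, then $\rho_\mu(Y')\le1/\mu+66\gamma\eta(\mu)$.*

To pass from fixed histories to those visited by the policy, we change measure. Let $\mathbb P$ be the joint law of $S$ and of the history generated by the smoothed SAA policy on a new path. Let $\mathbb P_0$ be the corresponding law when $x_t$ is drawn from $q_t\propto e^{-\theta_tV_t}dx$. The method does not know $q_t$, but under $\mathbb P_0$ the history is independent of $S$.

Put $\Lambda:=\log(d\mathbb P/d\mathbb P_0)$ and $I(S):=\mathbb E[\Lambda\mid S]\ge0$. By (5) and Jensen's inequality,

$$\frac{dp_t}{dq_t}=e^{\lambda(\hat Q_t-\hat V_t)}\frac{e^{-\theta_t\Delta_t}}{\int e^{-\theta_t\Delta_t}dq_t}\le \exp\Bigl\{\lambda(\hat Q_t-\hat V_t)+\theta_t\Bigl(\int\Delta_t\,dq_t-\Delta_t\Bigr)\Bigr\}.$$

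Consequently,

$$\frac\Lambda\lambda\le\sum_t(\hat Q_t-\hat V_t)+\Gamma,\qquad\text{where}\quad \Gamma:=\sum_t\frac{\theta_t}{\lambda}\Bigl(\int\Delta_t\,dq_t-\Delta_t\Bigr).\tag{7}$$

The weights in Γ have total absolute value $2\omega\le1$. So Lemma 1 and the convexity of $\rho_\mu$ give

$$\rho_\mu(\Gamma)\le16\omega\eta(\mu)\quad\text{under }\mathbb P_0,\qquad 2\lambda\le\mu\le N/4.\tag{8}$$

**Proposition 1.** *If $N\ge CT^2(\kappa+\lambda^2/N)$, then*

$$R+I(S)/\lambda\le\mathbb E[\,U_1+\Gamma+Y+Y'\mid S\,],\tag{9}$$

$$\mathbb E\exp\{2\lambda R+I(S)\}\le\exp\{C(\kappa+\lambda^2/N)\}.\tag{10}$$

*Proof.* We first check integrability. Since $\hat Q_t-\hat V_t\le U_t-\Delta_t$, inequality (7) and Lemma 1 with $\mu=4T\lambda$ show that $d\mathbb P/d\mathbb P_0\in L^2(\mathbb P_0)$. The variables $U_t,\Delta_t,Z_t,\Gamma,Y,Y'$ also belong to $L^2(\mathbb P_0)$. So does $g_t$, because $\int e^{\theta_tg_t/2}dq_t\le2^{n_t}$ by (6). Together with (4), this makes all the terms below $\mathbb P$-integrable.

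Write

$$F-Q_1=U_1+\sum_t(\hat V_t-\hat Q_t)+\sum_t(\hat Q_{t+1}-\hat V_t).$$

Given $S$, the last sum has the same expectation as $Y+Y'$. Thus (7) yields (9).

Next put $Y^c:=Y-(4\lambda/N)\sum_ts_t^2$ and $\Xi:=U_1+\Gamma+Y^c+Y'$. Under $\mathbb P_0$ we may condition on the history and treat it as fixed. By (A1) and (A3), $\rho_{8\lambda}(Y^c)\le0$. By Lemma 1, (8) and Lemma 2 with $\gamma=1$, the other three terms of Ξ have $\rho_{8\lambda}\le C\eta(\lambda)$. Hölder's inequality gives

$$\mathbb E_0e^{2\lambda\Xi}\le e^{C\lambda\eta(\lambda)}.$$

Finally, $\mathbb E[\sum_ts_t^2\mid S]\le1$. Applying (3) conditionally on $S$, with $\mu=2\lambda$, to the right side of (9), we get

$$2\lambda R+I(S)\le8\lambda^2/N+\log\mathbb E_0[e^{2\lambda\Xi}\mid S].$$

Exponentiating and averaging over $S$ proves (10). □

**Theorem 1.** *Suppose that (A1)–(A3) hold, $\alpha\in(0,1)$, $0<\varepsilon\le\sigma/T$ and*

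$$N\ge\frac{C\sigma^2}{\varepsilon^2}\left[H+\log\frac1\alpha\right].\tag{11}$$

*Take $\omega=1/4$ and $\lambda=\sqrt{N(H+\log(1/\alpha))}/\sigma$. Then the smoothed SAA policy has $R\le\varepsilon$ with probability at least $1-\alpha$.*

*Proof.* Let $K:=H+\log(1/\alpha)$. We have $\kappa\le2H$ and $\lambda^2/N=K$. Since $\varepsilon\le1/T$, Proposition 1 applies. By (10) and Markov's inequality, $2\lambda R\le CK$ with probability at least $1-\alpha$. On this event $R\le C\sqrt{K/N}\le\varepsilon$. □

By convexity of $V_1$, the mean of $p_1$ is then an ε-optimal first-stage decision, which is the criterion used in [16].

For jointly convex programs the logarithm in $H$ can be removed as well. A mixture of nearly optimal policies has a small Jensen gap. The cost-to-go functions are therefore almost affine on the trajectories that the method produces, and the sampling error is essentially $n$-dimensional. A related splitting into affine and nonnegative parts was used for two stages in [2].

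**Theorem 2.** *Suppose that (A1), (A2′) and (A3) hold, $\delta\in(0,1)$ and $N\ge(2n/\delta)^C$. Take $\omega=1/N$ and $\lambda=N^{0.51}/\sigma$. Then the smoothed SAA policy satisfies*

$$\mathbb ER\le(1+\delta)\,\sigma\sqrt{n/N}.\tag{12}$$

*Proof.* Write $a\lesssim b$ for $a\le Cn^Cb$, and note that $T\le n+1$. Put $\mu:=N^{0.53}$ and $M:=N^{0.09}$. We have $\kappa\le n\log(1+nN)\lesssim N^{0.005}$. Proposition 1 applies and gives

$$\mathbb ER\lesssim N^{-0.49},\qquad \mathbb E\Lambda\lesssim N^{0.02}.\tag{13}$$

Lemma 1 gives $\mathbb EU_1\lesssim N^{-0.505}$. Inequality (3), combined with (8) and with Lemma 2 for $\gamma=N^{-1/2}$, gives $\mathbb E\Gamma\lesssim N^{-0.51}$ and $\mathbb EY'\lesssim N^{-0.51}$. In view of (9), it suffices to prove

$$\mathbb EY\le\sqrt{n/N}+Cn^CN^{-0.51}.\tag{14}$$

*Step 1: Jensen gaps.* Condition on the new path $\xi=(\xi_2,\dots,\xi_T)$. Let ν be the conditional law of $x=(x_1,\dots,x_{T-1})\in\mathbb R^n$, averaged over $S$ and the randomization. Let $\bar x$ be its mean. We regard $V_t$, $Q_{t+1}(\cdot,\zeta)$ and $Z_t(\cdot,\zeta)$ as functions of $x$. Put

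$$J_t:=\int V_t\,d\nu-V_t(\bar x)\ge0.$$

By (A2′), $\bar x$ defines a feasible nonanticipative policy. So (4) gives $\mathbb EV_t(\bar x)\ge Q_1$ and $\mathbb EV_t(x)\le Q_1+\mathbb ER$. Hence

$$\mathbb EJ_t\lesssim N^{-0.49}.\tag{15}$$

From now on ξ is fixed and norms refer to ν. The point $\bar x$ lies in the relative interior of a face of the feasible set that carries ν. Every finite convex function therefore has a supporting affine function at $\bar x$ on this face. The $L^1$ distance between the two functions equals the Jensen gap.

Put $\tilde Z_t:=Z_t-\int Z_t\,d\nu$. Let $\mathscr L$ be the space of affine functions with ν-mean zero, so that $\dim\mathscr L\le n$. Let $d_t(\zeta)$ be the $L^1$ distance from $\tilde Z_t(\cdot,\zeta)$ to $\mathscr L$. The Jensen gap of $Q_{t+1}(\cdot,\zeta)$ has mean $J_t$, and centering at most doubles an $L^1$ norm. Thus $\mathbb E_\zeta d_t\le4J_t$.

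*Step 2: approximate rank.* By Auerbach's lemma, $\mathscr L$ has a basis $(b_j)$ with $\|b_j\|_1=1$ in which all coordinates of any $a\in\mathscr L$ have absolute value at most $\|a\|_1$. Put $\Omega:=\{\sum_j|b_j|\le M\}$. Then $\nu(\Omega^c)\le n/M$.

Let $\psi=\tilde Z_t(\cdot,\zeta)$, and let $a$ be a best $L^1$ approximation to ψ in $\mathscr L$. Since $\|a\|_1\le2\|\psi\|_1$, we have $|a|\le2M\|\psi\|_1$ on Ω. The Cauchy–Schwarz inequality gives

$$\|\psi-a1_\Omega\|_2^2\le\|\psi1_{\Omega^c}\|_2^2+d_t(\zeta)^{1/2}\bigl(3M\|\psi\|_3\bigr)^{3/2}.$$

By (A3), $\mathbb E_\zeta\tilde Z_t^2\le4$ and $\mathbb E_\zeta|\tilde Z_t|^3\le C$ at every $x$. The expected squared $L^2$ distance from ψ to the space $1_\Omega\mathscr L$ is therefore at most $4n/M+CJ_t^{1/2}M^{3/2}$.

Consider the covariance operator $\mathscr K$ on $L^2(\nu)$ with kernel $\sum_t\mathbb E_\zeta[\tilde Z_t(x,\zeta)\tilde Z_t(x',\zeta)]$. The kernel is bounded by $4T$, and $\operatorname{tr}\mathscr K\le\int\sum_ts_t^2\,d\nu$. Among the $n$ leading orthonormal eigenfunctions, keep those $e_j$ whose eigenvalues are at least $1/M$. They satisfy $|e_j|\le4TM$.

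Let Π be the orthogonal projection onto their span, and put $Z_t^\perp:=\tilde Z_t-\Pi\tilde Z_t$. The $n$ leading eigenfunctions minimize the expected squared distance among subspaces of dimension $n$. The eigenvalues discarded from among them sum to at most $n/M$. Hence

$$\sum_t\mathbb E_\zeta\|Z_t^\perp\|_2^2\le\tau:=\frac{5Tn}{M}+CM^{3/2}\sum_tJ_t^{1/2}.\tag{16}$$

By (15), $\mathbb E\tau\lesssim N^{-0.09}$.

*Step 3: the two parts of $Y$.* View $Y$ as a function of $x$ depending on $S$. The variable $\int Y d\nu$ has conditional mean zero. Write

$$\tilde Y:=Y-\int Yd\nu=\Pi\tilde Y+Y^\perp.$$

Given ξ, the trajectory $x$ has law ν, and $\mathbb E[\|\tilde Y\|_2^2\mid\xi]=\operatorname{tr}\mathscr K/N$. Whatever the dependence between $x$ and $S$, Cauchy–Schwarz gives

$$\mathbb E[\Pi\tilde Y(x)\mid\xi]=\mathbb E\Bigl[\sum_je_j(x)\langle e_j,\tilde Y\rangle\Bigm|\xi\Bigr]\le\Bigl(\frac nN\int\sum_ts_t^2\,d\nu\Bigr)^{1/2}.\tag{17}$$

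The average of the right side over ξ is at most $\sqrt{n/N}$.

For fixed $x$, the variable $Z_t^\perp(x,\zeta)$ is the integral of $Z_t(\cdot,\zeta)$ against a signed measure of total variation at most $A:=2+8TMn$. By (A3) and Jensen's inequality, it has mean zero and $\mathbb E_\zeta e^{|Z_t^\perp|/A}\le4$. Put $r:=\mu/N$, so that $r\le1/(2A)$. Taylor's formula gives

$$\log\mathbb E_\zeta e^{-rZ_t^\perp}\le\tfrac12r^2\,\mathbb E_\zeta(Z_t^\perp)^2+C(rA)^3.$$

Given ξ, the divergence of the law of $(S,x)$ from the product of its marginals is at most $\mathbb E[\Lambda\mid\xi]$, because $\mathbb P_0$ is also a product measure. Apply (3) with the product of the marginals as reference measure to $Y^\perp-\frac r2\sum_t\mathbb E_\zeta(Z_t^\perp)^2$. With (16), this gives

$$\mathbb E[Y^\perp\mid\xi]\le\mu^{-1}\mathbb E[\Lambda\mid\xi]+\tfrac12r\tau+CTr^2A^3.$$

After averaging over ξ, the three terms are $\lesssim N^{-0.51}$, $N^{-0.56}$ and $N^{-0.67}$ respectively. Together with (17), this proves (14). □

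Under (A2′) the policy can be made deterministic. Replacing each decision by its conditional mean, given $S$ and the observed data, preserves feasibility and does not increase the cost.

## 4. Lower bounds

Example 1 satisfies (A1), (A2′) and (A3). So (12) is optimal up to a factor of about three, and an expected gap of ε requires $N>n\sigma^2/(10\varepsilon^2)$ in the worst case. We now show that (11), including the logarithms in $H$, is optimal under (A2).

**Theorem 3.** *Fix $T\ge2$, $n_1,\dots,n_{T-1}$, σ, $\alpha\in(0,1/10]$ and $0<\varepsilon\le\sigma/2$. Suppose that a method attains $R\le\varepsilon$ with probability at least $1-\alpha$ on all programs with these parameters that satisfy (A1)–(A3). Then*

$$N\ge\frac{c\sigma^2}{\varepsilon^2}\left[H+\log\frac1\alpha\right].$$

*Proof.* In Example 1 we always have $R\le2\sqrt{n/N}$. Hence (2) gives $(0.317-2\alpha)\sqrt{n/N}\le\varepsilon$, so $N\varepsilon^2\ge cn$.

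Next let the cost be ξ times one first-stage variable in $[-1,1]$, where ξ is normal with variance one and mean $\pm2\varepsilon$. The gaps of a policy under the two laws sum to $4\varepsilon$. The method thus yields a test with both errors at most α. This requires $\Phi(-2\varepsilon\sqrt N)\le\alpha$, so $N\varepsilon^2\ge c\log(1/\alpha)$.

It remains to obtain $H$. Let $\mathscr X_t=[0,1]^{n_t}$, and let all randomness occur at stage $T$. Draw independent $j_t$ uniform on $\{1,\dots,n_t\}$ and $u_t$ uniform on $[0,2]$, for $t<T$. Put

$$\phi(x):=\prod_{t<T}\operatorname{sgn}(x_{t,j_t}-u_t).$$

For an unknown $a\in[0,1]^n$, let $y:=b\,\phi(a)$, where $b$ is an independent sign with mean $2\varepsilon$. The data vector is $\xi_T=((j_t,u_t)_t,y)$, and the cost is $F=-y\phi(x)$. Then

$$\mathbb EF=-2\varepsilon\,G(x,a),\qquad G(x,a):=\prod_{t<T}\bigl(1-\|x_t-a_t\|_1/n_t\bigr).$$

The function $V_t$ is $-2\varepsilon$ times the product of the first $t$ factors, so it is convex in $x_t$. Since $|F|\le1$, Hoeffding's lemma gives (A3).

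Take $a$ uniform, and let $x$ be a trajectory drawn from the returned policy. If $R\le\varepsilon$, the policy average of $G$ is at least $1/2$, so $G\ge1/4$ with conditional probability at least $1/3$. Hence the event $E=\{G(x,a)\ge1/4\}$ has probability at least $1/4$.

Compare this with the experiment in which $y$ is an independent fair sign. The divergence between the two experiments is at most $4N\varepsilon^2$. In the second, $x$ is independent of $a$. The event $E$ implies $\sum_t\|x_t-a_t\|_1/n_t\le\log4$, so its probability there is at most the volume of this weighted $\ell_1$ ball:

$$\frac{(2\log4)^n\prod_tn_t^{n_t}}{n!}\le e^{4n-H}.$$

The data processing inequality gives $4N\varepsilon^2\ge(H-4n)/4-\log2$. Combining the three bounds proves the theorem. □

The final example keeps independence and bounded costs but allows binary variables. A real first-stage variable stores exponentially many digits, and the later stages check one of them. Repeated halving of an exponent goes back to [5]. Merging claims by a random combination is a device from interactive proofs [13]; see [7] for such protocols over the reals.

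**Theorem 4.** *For every sufficiently large $T$ there is a $T$-stage mixed-binary linear program with the following properties. Its data are stagewise independent, its recourse is relatively complete, and its cost lies in $\{0,1\}$. It has $O(1)$ variables and constraints at each stage before the last, and its description has size polynomial in $T$. If*

$$N\le c\,2^T/(T^2\log T),$$

*then every method has $\mathbb ER>1/4$ for some distribution of $\xi_2$, even when the other distributions are known.*

*Proof.* Put $k:=T-2$, $K:=8k$ and $P_j:=(4K)^k(K!)^j$. Let $B$ be the least integer with $2^B\ge4P_k$, so that $B=O(k^2\log k)$. Put $m:=\lfloor(2^k-1)/B\rfloor$.

For an unknown $y\in\{0,1\}^m$, let $\xi_2=(i,y_i)$ with $i$ uniform on $\{1,\dots,m\}$. Each later data vector is $(r,r^2)$, with $r$ uniform on $\{0,1/K,\dots,(K-1)/K\}$.

*The program.* The first decision is $x\in[0,1]$. Every later decision includes a quadruple $(\ell,u,p,q)\in[0,2^k]\times[0,1]^3$. We impose four requirements.

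1. At stage 2: $\ell=Bi$, $x=u+q$ and $2y_i\le2^Bp\le2y_i+1$.
2. At stages $2,\dots,T-1$ we also choose $b\in\{0,1\}$, $\ell'\in[0,2^k]$ and $a,f,d,v,w\in[0,1]$, with
$$\ell=2\ell'+b,\qquad u=a+d,\qquad w=2^{-b}v.$$
3. After the next $r$ is observed, the next quadruple equals
$$\Bigl(\ell',\ \frac{a+rf}{2},\ \frac{p+rw+r^2f}{3},\ \frac{v+rq+r^2d}{3}\Bigr).$$
4. At stage $T$: $\ell=0$, $p=q$ and $P_0u\in\mathbb Z$.

The condition on $w$ is equivalent to $|w-v|\le b$ and $|2w-v|\le2(1-b)$. The last integrality condition takes $O(k\log k)$ binary variables.

Add binary variables $z_2\le\dots\le z_T$, and relax the requirements of stage $t$ by a sufficiently large multiple of $z_t$. Multipliers with polynomially many digits suffice. The cost is $z_T$, so the recourse is relatively complete.

Call a quadruple *$P$-valid* if $\ell$ is an integer, $q=2^{-\ell}p$ and $P2^\ell u\in\mathbb Z$.

*The optimal value is zero.* Choose $x=\sum_{j=1}^m2y_j2^{-B(j+1)}$. At stage 2, let $u$ be the sum of the terms with $j<i$, and put $q=x-u$ and $p=2^{Bi}q$. This meets requirement 1 and is 1-valid.

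Given a $P$-valid quadruple, choose

$$b=\ell\bmod2,\quad a=2^{-\ell'}\lfloor2^{\ell'}u\rfloor,\quad d=u-a,\quad f=2^{\ell'}d,\quad v=2^{-\ell'}p.$$

Then

$$v=2^{-\ell'}p,\qquad q=2^{-\ell'}w,\qquad d=2^{-\ell'}f,\tag{18}$$

and both $2^{\ell'}a$ and $2P2^{\ell'}f$ are integers. The next quadruple is therefore $4KP$-valid for every $r$. After $k$ steps, requirement 4 holds.

*Invalid quadruples are detected.* Suppose that requirement 2 holds and that the next quadruple is $P$-valid for three values of $r$. Then $\ell'$ and $\ell$ are integers. A polynomial in $r$ of degree at most two has three roots, so (18) holds and $q=2^{-\ell}p$.

Subtracting the integrality conditions for two of these values gives $P2^{\ell'}fj/(2K)\in\mathbb Z$ for some $1\le j<K$. Hence $PK!\,2^{\ell'}f\in2K\mathbb Z$, and then $PK!\,2^{\ell'}a\in\mathbb Z$. Since $u=a+2^{-\ell'}f$, the current quadruple is $PK!$-valid.

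Requirement 4 implies $P_0$-validity. So if the quadruple of stage 2 is not $P_k$-valid, any policy meets all the requirements with probability at most $2k/K=1/4$.

*Conclusion.* If that quadruple is $P_k$-valid and meets requirement 1, then

$$2^{Bi}x\in P_k^{-1}\mathbb Z+2^{-B}[2y_i,\,2y_i+1].$$

The sets on the right for $y_i=0$ and $y_i=1$ are disjoint. Thus $x$ determines a guess for every $y_i$, and each wrong guess contributes at least $3/(4m)$ to the expected cost.

Take $y$ uniform and $N\le m/4$. At least $3m/4$ indices are unobserved, and each is guessed wrongly with probability $1/2$. Hence $\mathbb ER\ge9/32$. □

## 5. Discussion

The exponential growth anticipated in [16] does occur under stagewise independence, even when only observations are counted. In Theorem 4 it comes from mixing continuous and binary decisions. Indeed, the proof of Theorem 1 uses convexity only through (6) with $\beta\ge2\beta'$. If $\mathscr X_t(h_t)\subset\{0,1\}^{n_t}$ and $dx$ is uniform on this finite set, that inequality holds because $2^{-n_t}\le z(\beta)\le1$. So Theorem 1 also covers pure binary programs.

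Since $F$ and $\mathscr X_t$ may depend on the whole history, the upper bounds also cover dependent data generated from independent noise by known maps, as in [12]. In that case $N$ counts paths of the noise, and (A3) refers to conditional distributions.

Several limits should be kept in mind. Recursion (5) still involves $N^{T-1}$ scenarios, and we make no claim about running time. The exponent $C$ in Theorem 2 is large. For convex programs with $\varepsilon\le\sigma/T$ but outside the range of that theorem, our upper and lower bounds differ by a factor $O(\log T)$. The exact asymptotic constant, which lies between $1/10$ and $1$, remains open. So does the question of whether (A3) can be replaced by a bound on variances alone.

## 6. Appendix

**Proof of Lemma 1.** Put $w_t:=1+2\theta_t/\lambda$, $\mu_1:=\mu$ and $\mu_{t+1}:=w_t\mu_t$. Since $\prod_tw_t\le e^{2\omega}<2$, all $\mu_t$ lie in $[\mu,2\mu]$. Put $\bar r:=2\mu/N\le1/2$ and $\varphi(u):=2\log(1+u)$. We prove by backward induction that

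$$\log\mathbb Ee^{\pm\mu_tU_t}\le\frac{2\mu}\lambda\sum_{j\ge t}k_j+N\bar r^2\varphi(W_t).\tag{19}$$

This is clear for $t=T$, since $U_T=0$. Assume it for $t+1$, and put $r:=\mu_{t+1}/N\le\bar r$.

Integrate first over the observations of stage $t+1$. Then apply Minkowski's integral inequality, in $L^N$ over the later observations:

$$\mathbb Ee^{\pm\mu_{t+1}\Delta_t}=\mathbb E\bigl(\mathbb E_\zeta e^{\pm r(Z_t+U_{t+1})}\bigr)^N\le\Bigl(\mathbb E_\zeta\Bigl[e^{\pm rZ_t}\bigl(\mathbb Ee^{\pm\mu_{t+1}U_{t+1}}\bigr)^{1/N}\Bigr]\Bigr)^N.$$

By Cauchy–Schwarz, (A3) and the concavity of $(1+u)^{4\bar r^2}$,

$$\log\mathbb E_\zeta e^{\pm rZ_t+\bar r^2\varphi(W_{t+1})}\le r^2s_t^2+\bar r^2\varphi(W_t-s_t^2)\le\bar r^2\varphi(W_t).$$

The last step uses $\varphi'\ge1$ on $[0,1]$. Therefore

$$\log\mathbb Ee^{\pm\mu_{t+1}\Delta_t}\le\frac{2\mu}\lambda\sum_{j>t}k_j+N\bar r^2\varphi(W_t).\tag{20}$$

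Let $q_t^*\propto e^{-(\lambda+\theta_t)V_t}dx$, and define

$$A_1:=\frac1{\theta_t}\log\int e^{-\theta_t\Delta_t}dq_t,\qquad A_2:=-\frac1{\lambda+\theta_t}\log\int e^{-(\lambda+\theta_t)\Delta_t}dq_t^*.$$

Definition (5) gives

$$U_t=\frac1\lambda\log\frac{z(\theta_t)}{z(\lambda+\theta_t)}+\frac{\theta_t}\lambda A_1+\Bigl(1+\frac{\theta_t}\lambda\Bigr)A_2.\tag{21}$$

By (6), the first term lies in $[0,k_t/\lambda]$.

For $\beta\in\{\theta_t,\lambda+\theta_t\}$ we have $\beta\le\mu_{t+1}$, so the maps $u\mapsto u^{\pm\mu_{t+1}/\beta}$ are convex. Jensen's inequality shows that (20) remains true with $A_1$ or $A_2$ in place of $\Delta_t$. The last two terms of (21) equal $w_t$ times a convex combination of $A_1$ and $A_2$. Hölder's inequality now gives (19).

The right sides of (19) and (20) are at most $8\mu\eta(\mu)$. Since $\rho_\mu$ is nondecreasing in μ, the first assertion follows.

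We also obtain $\mathbb EA_1,\mathbb EA_2\le8\eta(\mu)$. Moreover, $A_2\le\int\Delta_t\,dq_t^*$ and $\mathbb E\Delta_t=\mathbb E_\zeta\mathbb EU_{t+1}$. Thus (21) gives

$$\sup_{h_t}\mathbb EU_t\le\frac{k_t}\lambda+\frac{16\theta_t}{\lambda}\eta(\mu)+\sup_{h_{t+1}}\mathbb EU_{t+1}.$$

Summing over $t$ proves the second assertion. □

**Proof of Lemma 2.** Put

$$X_t(\zeta):=\mathbb E_{\zeta'}U_{t+1}(h_t,x_t,\zeta')-U_{t+1}(h_t,x_t,\zeta).$$

For fixed ζ and $2\lambda\le m\le N/8$, Lemma 1 and the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Ee^{m|X_t(\zeta)|}\le2e^{16m\eta(2m)}\le e^{33m\eta(m)}.\tag{22}$$

The hypothesis implies $4T\mu\le N/8$, so (22) holds for $m=2\mu$ and $m=4T\mu$.

Let $r:=2\mu/N$ and $M_t:=\mathbb E_\zeta e^{rX_t(\zeta)}\ge1$. The variable $M_t$ depends only on observations of stages after $t+1$. Integrating over the observations of stages $2,3,\dots,T$, in this order, gives

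$$\mathbb E\Bigl[e^{2\mu Y'}\prod_tM_t^{-N}\Bigr]=1.$$

By the Cauchy–Schwarz and Hölder inequalities,

$$\bigl(\mathbb Ee^{\mu Y'}\bigr)^2\le\mathbb E\prod_tM_t^N\le\max_t\mathbb EM_t^{NT}.\tag{23}$$

On $u\ge0$, the function $\log(e^u-u)$ has derivative at most 2, and it is at most $u^2$ for $u\le1$. Also $e^y-y\le e^{|y|}-|y|$ for all real $y$. Hence

$$e^y-y\le\exp\max\{\gamma|y|/T,\ 2|y|-\gamma/T\}.$$

Since $\mathbb E_\zeta X_t=0$, we have $M_t=\mathbb E_\zeta(e^{rX_t}-rX_t)$. Jensen's inequality and (22) now give

$$\mathbb EM_t^{NT}\le\sup_\zeta\Bigl(\mathbb Ee^{2\gamma\mu|X_t(\zeta)|}+e^{-\gamma N}\mathbb Ee^{4T\mu|X_t(\zeta)|}\Bigr)\le e^{132\gamma\mu\eta(\mu)}+1.$$

Substituting this into (23) proves the lemma. □
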